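\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\ox}{\otimes}
\newcommand{\CG}{C_{\mathrm{GHZ}}}
\newcommand{\RCO}{R_{\mathrm{CO}}^{\cS}}
\newcommand{\DL}{D_{\mathrm{LOCC}}}

\begin{document}

\title{Interactive Omniscience and the GHZ Distillation Capacity of Pure States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

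\begin{abstract}
Salek and Winter obtained a lower bound on the rate at which Greenberger-Horne-Zeilinger (GHZ) states can be distilled from an $m$-party pure state by local operations and classical communication (LOCC). Their protocol uses one round of local instruments and non-interactive communication for omniscience. We extend the bound to any number of adaptive rounds, in which parties who have decoded an outcome relay it to the others. The regularization of the new bound equals the GHZ distillation capacity of every finite-dimensional pure state, whereas that of the earlier bound can fall short of it. For pure states that are invariant, up to local unitaries, under a primitive group of permutations of the parties, we prove that the capacity is $1/(m-1)$ times the regularized LOCC-measured relative entropy between the state and the product of its marginals. Several explicit rates follow. The $m$-qubit W state yields at least $\frac{m}{2(m-1)}h(1/m)$ GHZ states per copy, where $h$ is the binary entropy. This determines its capacity within a factor of two, and for $m=3$ raises the known rate $0.643$ to $0.688$. For the three-qutrit determinant state we raise $1.085$ to $1.104$. Every state in the symmetric subspace of $m$ qudits of fixed dimension has capacity within $O(\log^2 m/m)$ of its one-party entropy.
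\end{abstract}

\section{Introduction and preliminaries}

Two parties who share many copies of a pure state can turn them into EPR pairs at a rate equal to the entropy of either share \cite{BBPS}. For $m\geq 3$ parties the corresponding target is the GHZ state $\ket{\Gamma_m}=(\ket{0}^{\ox m}+\ket{1}^{\ox m})/\sqrt2$, and much less is known about the optimal LOCC rate $\CG(\psi)$. The entropy across every cut is an upper bound \cite{BPRST},
\begin{equation}\label{eq:cut}
 \CG(\psi)\leq\min_{\emptyset\neq J\subsetneq[m]}S(A_J)_\psi .
\end{equation}
Lower bounds have come from assisted distillation \cite{SVW}, from random distillation of EPR pairs \cite{FL}, from entanglement combing \cite{YE,SME}, and from a combinatorial construction of Vrana and Christandl \cite{VC}.

Salek and Winter \cite{SW} recognised the last of these rates as that of communication for omniscience (CO) in the sense of Csisz\'ar and Narayan \cite{CN}, and improved it by letting the parties keep quantum side information. Suppose that party $i$ applies an instrument with outcome $X_i$ and one Kraus operator per outcome. Their main result \cite[Thm.~13]{SW} is
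\begin{equation}\label{eq:SW}
 \CG(\psi)\geq H(X_{[m]})-\min\Bigl\{\sum_i R_i:\ \sum_{i\in L}R_i\geq S(X_L|X_{[m]\setminus L}A_j)\ \ \forall j\ \forall L\subseteq[m]\setminus j\Bigr\}.
\end{equation}
They asked which interactive protocols give further GHZ rates, and whether their rates for the W state and the determinant state are optimal. Their sequel \cite{SW2} treats mixed states and conference key, mostly with non-interactive protocols.

Recent progress has been on converses. Sun \cite{Sun} found the capacity of all networks of independent GHZ states, and showed that $\CG$ equals the conference key capacity for every pure state. Shekhar and Elkouss \cite{SE}, and Ishihara, Roga and Takeoka \cite{IRT}, gave general upper bounds that are tight for networks of bipartite pure states. For these networks the matching protocols were already contained in (\ref{eq:SW}). To our knowledge, no general lower bound that matches a converse on all pure states has been given.

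Here we work on the side of protocols. In Section~\ref{sec:CR} we construct an omniscience protocol for the outcomes of several adaptive rounds of instruments. In (\ref{eq:SW}), the worst-informed receiver must be served directly by the parties who measured. In our protocol it is enough that one party decodes each round. The others are then served by coded relay messages, each of which combines data from different rounds.

In Section~\ref{sec:GHZ} we turn this into a GHZ rate (Theorem~\ref{thm:main}), which contains (\ref{eq:SW}) as the case of one round without relays. Its regularization is the capacity of every pure state (Theorem~\ref{thm:capacity}). For pure states with a primitive symmetry group, which includes all symmetric and antisymmetric states, we obtain (Theorem~\ref{thm:sym})
\begin{equation}\label{eq:intro}
 \CG(\psi)=\frac{1}{m-1}\,\DL^\infty\bigl(\psi\,\big\|\,\psi^{A_1}\ox\cdots\ox\psi^{A_m}\bigr).
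\end{equation}
The inequality ``$\leq$'' follows by the converse method of \cite{Sun,SE}. The new part is ``$\geq$'': every LOCC measurement that distinguishes such a state from the product of its marginals gives a distillation protocol of the corresponding rate. These formulas are regularized, but they have single-letter consequences. We find the exact capacity of a class of tripartite states (Corollary~\ref{cor:three}), and the capacity of all states in the symmetric subspace up to an error that vanishes as $m\to\infty$ at fixed local dimension (Theorem~\ref{thm:boson}).

Section~\ref{sec:end} contains three examples. Two improve the known rates for the W and determinant states. The third shows that (\ref{eq:SW}) is not tight even after regularization. The Appendix contains the coding lemmas and the analysis of W-type states.

\medskip
\textbf{Notation.} We write $[m]=\{1,\ldots,m\}$, with $m\geq2$, and $X_L=(X_i:i\in L)$. Hilbert spaces are finite-dimensional, and protocols have finitely many rounds and outcomes. The symbol $A_i$ denotes the current system of party $i$, also after operations that change its dimension. Logarithms are binary. We use $S$, $H$ and $h$ for the von Neumann, Shannon and binary entropies, $I$ for mutual information and $D$ for relative entropy. The letter $\cP$ ranges over the partitions of $[m]$ into at least two nonempty blocks. Results of \cite{SW} are numbered as in its arXiv version of August 2020.

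\section{Common randomness and omniscience with relays}\label{sec:CR}

Let the parties share copies of a state $\rho^{A_1\ldots A_m}$ and a noiseless classical broadcast channel. As in \cite{SW}, the distillable common randomness $D_{CR}(\rho)$ is the largest asymptotic rate of nearly uniform bits on which all parties can agree with vanishing error, net of the bits broadcast. We first describe a measurement on a single copy, and then ask how cheaply its outcomes on many copies can be made known to everyone.

\medskip
\begin{definition}[Measurement scheme]
A \emph{scheme} $\cS$ has rounds $t=1,\ldots,r$. In round $t$, each party $i$ applies a local instrument with outcome $X_i^t$. The instrument may depend on the history $Y_{t-1}=(X^1,\ldots,X^{t-1})$, where $X^t=X^t_{[m]}$. Let $\omega_t$ be the state of $Y_tA_{[m]}$ after round $t$, and let $p$ be the distribution of $Y_r$.

The scheme is \emph{pure} if every outcome of every instrument has one Kraus operator. It is \emph{sequential} if in round $t$ only one party $i_t$, fixed in advance, acts.
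\end{definition}

\medskip
A sequential scheme can branch into different sequential schemes according to its history. To arrange this, give each branch its own rounds, in which nothing is done unless that branch was chosen. In particular, every LOCC protocol becomes a pure sequential scheme when all Kraus indices are announced.

\medskip
\begin{definition}[Admissible rates]
Given \emph{direct rates} $R_i^t\geq0$, the \emph{shortfall} of party $j$ in round $t$ is
\begin{equation}\label{eq:short}
 N_j^t=\max_{L\subseteq[m]\setminus j}\Bigl[S\bigl(X_L^t\big|X^t_{[m]\setminus L}Y_{t-1}A_j\bigr)_{\omega_t}-\sum_{i\in L}R_i^t\Bigr].
\end{equation}
It is nonnegative, since $L=\emptyset$ is allowed. Direct rates and \emph{relay rates} $Q_i\geq0$ are \emph{admissible} if
\begin{equation}\label{eq:adm}
 \forall L\subsetneq[m]\qquad \sum_{i\in L}Q_i\geq\sum_{t=1}^r\min_{j\notin L}N_j^t .
\end{equation}
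Let $\RCO$ be the minimum of $\sum_{t,i}R_i^t+\sum_iQ_i$ over admissible rates.
\end{definition}

\medskip
For $L=\emptyset$, condition (\ref{eq:adm}) says that in each round some party has no shortfall.

\medskip
\begin{theorem}\label{thm:CR}
For every state $\rho$ and every scheme $\cS$,
\[ D_{CR}(\rho)\geq H(Y_r)-\RCO . \]
\end{theorem}

\begin{IEEEproof}
Fix optimal admissible rates, $\delta>0$ and an integer $b$. We use $b$ blocks of $n$ copies each, with $n\to\infty$.

\emph{Hash functions.} For each round $t$, order the parties as $j_1,\ldots,j_m$ so that $0=N^t_{j_1}\leq\cdots\leq N^t_{j_m}$. The order depends on $t$. Put $e_{t,k}=\{j_1,\ldots,j_k\}$. Choose the following functions independently and uniformly at random:
\begin{itemize}
\item for $i\in[m]$, a function $f_i^t$ of $(X_i^t)^n$ with $\lceil n(R_i^t+\delta)\rceil$ output bits;
\item for $k\in[m-1]$, a function $g_k^t$ of the whole outcome $(X^t)^n$ with $\ell_{t,k}=\lceil n(N^t_{j_{k+1}}-N^t_{j_k}+\delta)\rceil$ output bits.
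\end{itemize}
We claim that party $j=j_k$ can decode $(X^t)^n$, with vanishing expected error, from $n$ copies of $B=Y_{t-1}X_j^tA_j$ and the values of $f_1^t,\ldots,f_m^t,g_1^t,\ldots,g^t_{k-1}$. For $k=1$ this is Lemma~\ref{lem:decoder}, because $N_j^t=0$. For $k\geq2$, apply that lemma with an additional source $X_0=X^t$, hashed by $(g_1^t,\ldots,g^t_{k-1})$ at rate at least $N_j^t+\delta$. For a set of sources that does not contain $0$, the conditional entropy in the lemma is zero. For a set that contains $0$, it is the entropy in (\ref{eq:short}), with $L$ the members of the set other than $0$ and $j$. So it is at most $N_j^t+\sum_{i\in L}R^t_i$, and the claim follows. Fix functions for which all $rm$ decoders have error at most $\varepsilon_n\to0$, and use them on every block.

\emph{Relay code.} Call the $s=r(m-1)$ pairs $(t,k)$, $k\in[m-1]$, \emph{stages}, and order them lexicographically. For $L\subsetneq[m]$, a telescoping sum gives
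\[ \sum_{k:\,e_{t,k}\subseteq L}\bigl(N^t_{j_{k+1}}-N^t_{j_k}\bigr)=\min_{j\notin L}N_j^t . \]
By (\ref{eq:adm}), Lemma~\ref{lem:relay} applies for large $n$ with $q_i=\lceil n(Q_i+2s\delta)\rceil$. It gives the following \emph{relay step}. If for every stage a string of $\ell_{t,k}$ bits is known to the members of $e_{t,k}$, then everyone learns all $s$ strings after each party $i$ broadcasts $q_i$ bits.

\emph{Schedule.} The strings of one block become available one after another, so we stagger the blocks. There are $b+s-1$ time slots. In slot $\tau$, block $\beta$ is in stage number $\tau-\beta+1$ if this number lies in $[s]$, and is idle otherwise. A slot consists of three steps.
\begin{enumerate}
\item On each block in a stage $(t,1)$, the parties apply the instruments of round $t$ to every copy and broadcast the values of the $f_i^t$. Party $j_1$ decodes $(X^t)^n$.
\item On each block in a stage $(t,k)$, the members of $e_{t,k}$ compute $g_k^t$. Unoccupied stages are assigned the zero string. One relay step is performed.
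\item On each block in a stage $(t,k)$, party $j_{k+1}$ decodes $(X^t)^n$.
\end{enumerate}
Each party uses its own estimates of earlier outcomes. If no decoder errs, then by induction the members of $e_{t,k}$ know $(X^t)^n$ in step 2 of stage $(t,k)$, and all parties know it before round $t+1$ begins on that block. The communication per copy is at most
\[ \sum_{t,i}(R^t_i+\delta)+\frac{b+s-1}{b}\sum_i(Q_i+2s\delta)+o(1). \]
For small $\delta$ and large $b$, this is less than any given $R_*>\RCO$.

\emph{Errors and disturbance.} We describe the protocol by isometries. Purify $\rho$, and dilate each instrument so that it writes its outcome into a register. The purifying system and any environments are not touched afterwards. A broadcast copies a value, in the computational basis, to every party and to a public record $U$. A decoder with POVM $(\Lambda_x)$ on $A_j^n$ is applied as $\sum_x\sqrt{\Lambda_x}\ox\ket{x}$, controlled on the registers holding its classical inputs. When $U$ is dephased, this is an LOCC protocol.

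In the \emph{ideal} protocol, each decoder is replaced by the nonlocal isometry that copies the true value of $(X^t)^n$ from the outcome registers. Consider the ideal state just before some decoding. The decoder's classical inputs are correct there, and the quantum systems have been acted on only by the instruments. So the actual and the ideal decoder map this state to unit vectors with inner product
\[ \EE\,\Tr\bigl(\sigma\sqrt{\Lambda_x}\bigr)\geq\EE\,\Tr(\sigma\Lambda_x)\geq1-\varepsilon_n . \]
Here the expectation is over the block's history, $x$ is the true outcome, and $\sigma$ is the conditional state of $A_j^n$. The two vectors are thus within distance $\sqrt{2\varepsilon_n}$. Replacing the $brm$ decoders one at a time, we find that the actual and ideal final vectors are within $brm\sqrt{2\varepsilon_n}\to0$.

In the ideal final vector, every party holds the list $\by$ of the $bn$ histories. Its other bookkeeping registers contain functions of $\by$, and it erases them by a unitary controlled on its copy of $\by$. Up to vanishing error, the result is
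\begin{equation}\label{eq:ideal}
 \sum_{\by}\sqrt{p^{bn}(\by)}\;\ket{\by}^{\ox m}\ox\ket{\psi_{y_1}}\cdots\ket{\psi_{y_{bn}}}\ox\ket{u(\by)}^U .
\end{equation}
Here $\sqrt{p(y)}\ket{\psi_y}$ is the branch $y$ of the dilated scheme on one copy, and the transcript $u(\by)$ takes at most $2^{bnR_*}$ values. The parties now measure $\by$ and apply a common function that extracts nearly uniform bits at any rate below $H(Y_r)$. Letting $R_*\to\RCO$ proves the theorem.
\end{IEEEproof}

\medskip
\begin{remark}\label{rem:contains}
If all $Q_i=0$, then (\ref{eq:adm}) says that all shortfalls vanish. For $r=1$ these are exactly the constraints in (\ref{eq:SW}), so Theorem~\ref{thm:CR} contains \cite[Thm.~5]{SW}. Several rounds without relays correspond to repeating that protocol on the remaining states, as suggested in \cite[Rem.~14]{SW}; a classical counterpart is the interactive bound of Gohari and Anantharam \cite{GA}. Staggering the blocks is the block-Markov technique of relay coding \cite{CEG}.
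\end{remark}

\medskip
For sequential schemes the rate takes an explicit form. For $j\neq i_t$ and nonempty $J\subseteq[m]$, put
\begin{equation}\label{eq:F}
 I_j^t=I(X^t:A_j|Y_{t-1})_{\omega_t},\qquad F(J)=\sum_{t:\,i_t\notin J}\ \max_{j\in J}I_j^t .
\end{equation}
Thus $F(J)$ adds up what the best-informed member of $J$ knows about each measurement made outside $J$. We set $F(\emptyset)=0$.

\medskip
\begin{lemma}\label{lem:seq}
For a sequential scheme, $F$ is submodular and
\[ H(Y_r)-\RCO\geq\min_{\cP}\frac{1}{|\cP|-1}\sum_{J\in\cP}F(J). \]
\end{lemma}

\begin{IEEEproof}
Let $H_t=H(X^t|Y_{t-1})$ and put $I^t_{i_t}=H_t$. With all direct rates zero, $N_j^t=H_t-I_j^t$ for every $j$. Order the parties as in the previous proof, and set $I^t_{j_{m+1}}=0$. Take independent random variables $T_{t,k}$, for $t\in[r]$ and $k\in[m]$, with entropies $I^t_{j_k}-I^t_{j_{k+1}}$. Let $Z_j$ consist of those $T_{t,k}$ with $j\in e_{t,k}$. For nonempty $J$,
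\[ H(Z_J)=\sum_t\max_{j\in J}I^t_j=F(J)+\sum_{t:\,i_t\in J}H_t . \]
So $F$ differs from an entropy function by a modular function, and is submodular. Moreover, $H(Z_{[m]})=H(Y_r)$ and $H(Z_L|Z_{[m]\setminus L})=\sum_t\min_{j\notin L}N_j^t$. Hence (\ref{eq:adm}) describes the classical omniscience region of $Z_{[m]}$, and Lemma~\ref{lem:CN} gives the claim.
\end{IEEEproof}

\section{GHZ distillation capacity of pure states}\label{sec:GHZ}

From now on the shared state $\psi$ is pure. A rate $R$ is achievable if LOCC protocols map $\psi^{\ox n}$ to within vanishing trace distance of $\Gamma_m^{\ox k_n}$, with $k_n/n\to R$. The capacity $\CG(\psi)$ is the supremum of the achievable rates. It satisfies $\CG(\psi^{\ox n})=n\,\CG(\psi)$.

\medskip
\begin{theorem}\label{thm:main}
For every pure state $\psi$ and every pure scheme $\cS$,
\[ \CG(\psi)\geq H(Y_r)-\RCO . \]
In particular, $\CG(\psi)\geq G(\psi)$, where
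\begin{equation}\label{eq:G}
 G(\psi)=\sup_{\cS\text{ pure sequential}}\ \min_{\cP}\frac{1}{|\cP|-1}\sum_{J\in\cP}F(J).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Run the protocol of Theorem~\ref{thm:CR} up to (\ref{eq:ideal}), without measuring $\by$. Since the state and the scheme are pure, each $\psi_y$ is a pure state of $A_{[m]}$. It suffices to treat the ideal vector.

Fix $\eta>0$ and let $k=\lfloor bn(H(Y_r)-R_*-2\eta)\rfloor$, which we may assume positive. A \emph{cell} is the set of lists $\by$ with a given type and a given transcript. There are at most $\mathrm{poly}(n)\,2^{bnR_*}$ cells. Split each cell into groups of exactly $2^k$ lists and a remainder of fewer than $2^k$ lists. Party 1 measures which group or remainder contains $\by$, and announces the result. The probability of a remainder is at most
\[ \Pr\bigl\{p^{bn}(\by)>2^{-bn(H(Y_r)-\eta)}\bigr\}+\mathrm{poly}(n)\,2^{bnR_*}\,2^k\,2^{-bn(H(Y_r)-\eta)}, \]
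which tends to zero.

Within a group, all lists have the same amplitude and are permutations of one list $\by^0$. As in \cite{SW}, every party now permutes its $bn$ quantum systems, controlled on its copy of $\by$, by an agreed permutation taking $\by$ to $\by^0$. The state of these systems then no longer depends on $\by$. What remains is $2^{-k/2}\sum_{\by}\ket{\by}^{\ox m}$, summed over the group, and this is $\Gamma_m^{\ox k}$ after relabelling. Let $\eta\to0$ and $R_*\to\RCO$. The last assertion follows from Lemma~\ref{lem:seq}.
\end{IEEEproof}

\medskip
By Remark~\ref{rem:contains}, this theorem contains (\ref{eq:SW}). The effect of relays is already visible in two rounds. Let $E_F$ denote the entanglement of formation and $E_F^\infty\leq E_F$ its regularization.

\medskip
\begin{corollary}\label{cor:three}
Every pure state $\psi^{ABC}$ satisfies
\[ \CG(\psi)\geq\min\bigl\{S(C),\ S(B)-E_F^\infty(\psi^{BC})\bigr\}. \]
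Hence $\CG(\psi)=S(C)$ whenever $S(B)\geq S(C)+E_F^\infty(\psi^{BC})$.
\end{corollary}

\begin{IEEEproof}
Let $A$ perform a rank-one measurement that realises an optimal decomposition for $E=E_F(\psi^{BC})$. Then let $B$ measure in the Schmidt basis of the resulting state. This gives $I_B^1=S(B)-E$, $I^1_C=S(C)-E$ and $I_C^2=E$. So $F(\{C\})=S(C)$, while $F(\{B\})$ and $F(\{B,C\})$ are at least $S(B)-E$. Every partition has $|\cP|-1$ blocks that do not contain $A$, so $G(\psi)\geq\min\{S(C),S(B)-E\}$. Apply this to $\psi^{\ox n}$, and use (\ref{eq:cut}) for the equality.
\end{IEEEproof}

\medskip
For comparison, the GHZ yield of the one-way protocol in \cite{SVW} is $\min\{S(B),S(C)\}-E_F^\infty(\psi^{BC})$, and combing with root $B$ reaches $S(C)$ only if $S(B)\geq2S(C)$.

\medskip
\begin{theorem}\label{thm:capacity}
For every pure state, $\displaystyle\CG(\psi)=\sup_n\frac1nG(\psi^{\ox n})$.
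\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:main} gives ``$\geq$''. Conversely, suppose a protocol maps $\psi^{\ox n}$ to within trace distance $\varepsilon$ of $\Gamma_m^{\ox k}$. Refine it to a pure sequential scheme with history $Y$. The output states of its branches have average overlap at least $1-\varepsilon$ with the target projector, and hence average trace distance at most $\sqrt\varepsilon$ from it. Let $K_j$ be the result of measuring the output of party $j$ in the computational basis. Two distributions on $d$ points at variational distance $\theta$ differ in entropy by at most $\theta\log d+1$. Applying this to $K_1$, $K_j$ and $K_1K_j$ in each branch gives
\begin{equation}\label{eq:kprime}
 I(K_1:K_j|Y)\geq k':=k(1-4\sqrt\varepsilon)-3\qquad(j\neq1).
\end{equation}
Append a round in which party 1 measures $K_1$. By data processing, $F(J)\geq k'$ for every nonempty $J$ that does not contain party 1. Hence $G(\psi^{\ox n})\geq k'$, which proves ``$\leq$''.
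\end{IEEEproof}

\medskip
Under symmetry, the maxima over receivers and the minimum over partitions can both be removed. To state the result, define for a pure sequential scheme
\[ V(\psi,\cS)=\sum_t\sum_{j\neq i_t}I_j^t,\qquad
 \Delta(\psi,\cS)=\sum_tI\bigl(X^t:A_{[m]\setminus i_t}\big|Y_{t-1}\bigr)_{\omega_t}. \]
We call $\Delta(\psi,\cS)$ the \emph{cost} of the scheme. The scheme is \emph{complete} if all its final states $\psi_y$ are product states.

\medskip
\begin{definition}
The \emph{information cost} $\Delta(\psi)$ is the infimum of $\Delta(\psi,\cS)$ over complete pure sequential schemes. Let $\bar\psi=\psi^{A_1}\ox\cdots\ox\psi^{A_m}$. The \emph{LOCC-measured relative entropy} $\DL(\psi\|\bar\psi)$ \cite{Piani} is the supremum of $D(p\|q)$ over LOCC measurements, where $p$ and $q$ are the outcome distributions on $\psi$ and $\bar\psi$. The regularizations are
\[ \Delta^\infty(\psi)=\inf_n\frac1n\Delta(\psi^{\ox n}),\qquad \DL^\infty(\psi\|\bar\psi)=\sup_n\frac1n\DL(\psi^{\ox n}\|\bar\psi^{\ox n}). \]
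\end{definition}

\medskip
The information cost is invariant under local isometries. It is a relative of the minimal measurement entropy \cite{Bravyi} and of the quantum deficit \cite{deficit}, in which an outcome is charged only for its correlation with the other parties.

\medskip
\begin{lemma}\label{lem:cost}
Let $\cS$ be a pure sequential scheme on a pure state $\psi$.
\begin{enumerate}
\item The cost of round $t$ is the decrease in the average entropy of party $i_t$. Moreover, $\sup_{\cS}V(\psi,\cS)=\sum_jS(A_j)_\psi-\Delta(\psi)$.
\item $\Delta(\psi)\leq\Delta(\psi,\cS)+\sum_yp(y)\Delta(\psi_y)$.
\item If $q$ is the distribution of the history when $\cS$ is applied to $\bar\psi$, then $D(p\|q)\leq V(\psi,\cS)$.
\item Fix local bases. Let $H_\psi$ be the entropy of the outcome $Z=Z_{[m]}$ of measuring $\psi$ in them, and put $\sigma(\psi)=H_\psi-\Delta(\psi)$. Then $\sigma(\psi)\geq0$. If all Kraus operators of $\cS$ are diagonal in these bases, then $\sigma(\psi)\geq\sum_yp(y)\sigma(\psi_y)$.
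\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) Given $Y_{t-1}$, round $t$ does not change the average state of the parties other than $i_t$. So it lowers the average entropy of each $j\neq i_t$ by $I_j^t$, and their average joint entropy by the cost of the round. By purity, this joint entropy is the entropy of party $i_t$. For a complete scheme, summing gives $\sum_jS(A_j)_\psi=V(\psi,\cS)+\Delta(\psi,\cS)$. Any scheme can be completed by local basis measurements without decreasing $V$.

2) Continue each branch $y$ with a nearly optimal complete scheme for $\psi_y$.

3) For a history $y$ of length $t$ that has positive probability on $\psi$, let $\rho_j^y$ and $\bar\rho_j^y$ be the conditional states of party $j$ on inputs $\psi$ and $\bar\psi$. Put
\[ u_j^t=\sum_yp(y)D(\rho_j^y\|\bar\rho_j^y). \]
This is well defined and finite, because $\psi$ is bounded by a multiple of $\bar\psi$. Also $u^0_j=0$. On input $\bar\psi$ all conditional states are product states. So for $j\neq i_t$ we have $\bar\rho_j^{yx}=\bar\rho^y_j$, whereas $\sum_xp(x|y)\rho_j^{yx}=\rho_j^y$. It follows that $u_j^t=u_j^{t-1}+I_j^t$. For $j=i_t$, data processing under the instrument gives
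\[ u_j^t\leq u_j^{t-1}-\sum_yp(y)\,D\bigl(p(\cdot|y)\big\|q(\cdot|y)\bigr), \]
with $y$ of length $t-1$. Summing over $j$ and $t$ and using the chain rule, we get $0\leq\sum_ju_j^r\leq V(\psi,\cS)-D(p\|q)$.

4) Diagonal Kraus operators commute with the measurement of $Z$, so $Y_r$ and $Z$ have a joint distribution. Given $Y_{t-1}$, the joint state of $X^t$ and $A_{[m]\setminus i_t}$ can be produced by measuring $Z_{i_t}$ and passing it through a classical channel. So the cost of round $t$ is at most $I(X^t:Z|Y_{t-1})$. Therefore
\[ \Delta(\psi,\cS)\leq I(Y_r:Z)=H_\psi-\sum_yp(y)H_{\psi_y}. \]
The full basis measurement gives $\sigma(\psi)\geq0$, and part 2) gives the second claim.
\end{IEEEproof}

\medskip
A \emph{symmetry} of $\psi$ is a permutation of the parties that maps $\psi$ to a state equivalent to it under local unitaries. A permutation group on $[m]$ is \emph{primitive} if it is transitive and preserves no partition except those into one block and into singletons. Examples are the full symmetric group, and the cyclic group when $m$ is prime.

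\medskip
\begin{theorem}\label{thm:sym}
Every pure state satisfies
\begin{equation}\label{eq:chain}
 (m-1)\,\CG(\psi)\ \leq\ \DL^\infty(\psi\|\bar\psi)\ \leq\ \sum_{j=1}^mS(A_j)_\psi-\Delta^\infty(\psi).
\end{equation}
If the symmetries of $\psi$ form a primitive group, then both inequalities are equalities.
\end{theorem}

\begin{IEEEproof}
For the first inequality we compare with a run on the product of the marginals, following \cite{Sun,SE}; see \cite{TW} for the classical version. Take the refined protocol from the proof of Theorem~\ref{thm:capacity}, and measure $K_1,\ldots,K_m$. On input $\bar\psi^{\ox n}$, these variables are independent given $Y$. So the relative entropy between the two distributions of $(Y,K_{[m]})$ is at least
\[ \sum_jH(K_j|Y)-H(K_{[m]}|Y)\geq\sum_{j\geq2}I(K_1:K_j|Y)\geq(m-1)k', \]
by (\ref{eq:kprime}). Dividing by $n$ and taking the limit gives the first inequality. The second follows from parts 1) and 3) of Lemma~\ref{lem:cost} applied to $\psi^{\ox n}$, since refining a measurement does not decrease $D(p\|q)$.

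Now let the symmetry group $\Pi$ be primitive. We show that $G(\psi)\geq V(\psi,\cS)/(m-1)$ for every pure sequential scheme $\cS$, with set function $F$. Let party 1 draw a uniform $\pi\in\Pi$, using an instrument whose Kraus operators are multiples of the identity. This round contributes nothing to (\ref{eq:F}). In branch $\pi$, the parties run $\cS$ with their roles permuted by $\pi$; the local unitaries this requires are absorbed into the instruments. The set function of the new scheme is
\[ \bar F(J)=\frac1{|\Pi|}\sum_{\pi\in\Pi}F(\pi J). \]
It is submodular and $\Pi$-invariant, with $\bar F([m])=0$. By transitivity, $\bar F(\{j\})=V(\psi,\cS)/m$ for every $j$.

Let $\gamma$ be the minimum of $\bar F(J)/(m-|J|)$ over $\emptyset\neq J\subsetneq[m]$, and call the minimisers tight. If two tight sets $J,J'$ intersect, then
\[ \bar F(J\cap J')\leq\bar F(J)+\bar F(J')-\bar F(J\cup J')\leq\gamma\,(m-|J\cap J'|), \]
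where we used $\bar F(J\cup J')\geq\gamma(m-|J\cup J'|)$, valid also when $J\cup J'=[m]$. So $J\cap J'$ is tight. The minimal tight sets are therefore disjoint. They are permuted by $\Pi$, so they cover $[m]$, and by primitivity they are singletons. Hence $\gamma=V(\psi,\cS)/(m(m-1))$, and for every partition
\[ \sum_{J\in\cP}\bar F(J)\geq\gamma\sum_{J\in\cP}(m-|J|)=\gamma m(|\cP|-1). \]
This proves $G(\psi)\geq V(\psi,\cS)/(m-1)$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:cost}, $(m-1)\CG(\psi)\geq\sum_jS(A_j)_\psi-\Delta(\psi)$. The same argument applies to $\psi^{\ox n}$ with the group $\Pi$, and this closes the chain (\ref{eq:chain}).
\end{IEEEproof}

\medskip
For such states, any inexpensive way of destroying the entanglement thus gives a good distillation rate. In the symmetric subspace, measuring a few parties leaves each of the others almost pure. This observation is familiar from quantum de Finetti theorems \cite{CKMR}, and it has the following consequence.

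\medskip
\begin{theorem}\label{thm:boson}
Let $\ket\psi$ be a unit vector in the symmetric subspace of $(\mathbb C^d)^{\ox m}$, with $d\geq2$, and let $\kappa=d^2+d-2$. Then
\[ S(A_1)_\psi-\frac{(1+\kappa\ln m)\log(edm)}{m-1}\ \leq\ \CG(\psi)\ \leq\ S(A_1)_\psi . \]
\end{theorem}

\begin{IEEEproof}
By (\ref{eq:cut}) and Theorem~\ref{thm:sym}, it suffices to show $\Delta(\psi)\leq(1+\kappa\ln m)\log(edm)$. Choose finitely many unit vectors $v$ and weights $w_v>0$ with
\[ \sum_vw_v\proj v^{\ox2}=\frac{\1+\mathrm{SWAP}}{d+1}. \]
They exist by Carath\'eodory's theorem applied to the Haar average. Then $(w_v\proj v)_v$ is a POVM. Its standard linear estimator $\hat\rho_v=(d+1)\proj v-\1$ \cite{Scott} satisfies $\Tr\hat\rho_v^2=\kappa+1$, and $\sum_vw_v\langle v|M|v\rangle\hat\rho_v=M$ for every operator $M$.

Let the parties measure this POVM in turn. Suppose $j\geq1$ of them have done so, with estimators $\hat\rho_1,\ldots,\hat\rho_j$, and let $\rho$ be the conditional state of party $j+1$. For distinct $i,i'\leq j$, both $\EE\,\hat\rho_i\ox\hat\rho_{i'}$ and $\EE\,\hat\rho_i\ox\rho$ equal the two-party marginal of $\psi$, in which $\mathrm{SWAP}$ has expectation $1$. For $T=\sum_{i\leq j}\hat\rho_i$, this gives $\EE\Tr T\rho=j$ and $\EE\Tr T^2=j(j+\kappa)$. By the Cauchy-Schwarz inequality, $\EE\Tr\rho^2\geq j/(j+\kappa)$, which also holds trivially for $j=0$.

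Let $\theta=1-\|\rho\|_\infty\leq1-\Tr\rho^2$. Then $S(\rho)\leq h(\theta)+\theta\log d\leq\theta\log(ed/\theta)$. The last function is concave and increasing on $[0,1]$. So round $j+1$ has cost
\[ \EE\,S(\rho)\leq\frac{\kappa}{j+\kappa}\log\frac{ed(j+\kappa)}{\kappa}\leq\frac{\kappa}{j+\kappa}\log(edm). \]
The scheme is complete, and $\sum_{j=0}^{m-1}\kappa/(j+\kappa)\leq1+\kappa\ln m$.
\end{IEEEproof}

\medskip
For instance, the Dicke state of $m$ qubits with $k$ excitations has capacity $h(k/m)-O(\log^2m/m)$. The bound of \cite{VC} in the computational basis is only $O(\log m/m)$ for these states.

\section{Conclusion}\label{sec:end}

Adaptive rounds and relays extend the omniscience bound (\ref{eq:SW}) to one whose regularization is exact for all pure states. Under a primitive symmetry, the capacity is given by (\ref{eq:intro}), or equivalently by the regularized information cost. By \cite[Lemma~3]{Sun}, the same statements hold for the conference key capacity of pure states. We close by comparing with earlier rates.

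\medskip
\begin{example}\label{ex:W}
Let $W_m$ be the uniform superposition of the $m$-bit strings of weight one. Each qubit has entropy $h(1/m)$. Lemma~\ref{lem:W} gives $\Delta(W_m)=\frac m2h(1/m)$, so Theorem~\ref{thm:sym} and (\ref{eq:cut}) yield
\begin{equation}\label{eq:W}
 \frac{m}{2(m-1)}\,h(1/m)\leq\CG(W_m)\leq h(1/m).
\end{equation}
The capacity is therefore of order $\log m/m$. The rate of \cite{VC} in the computational basis is $\log\frac m{m-1}$, of order $1/m$. For three qubits we get
\[ \CG(W_3)\geq\tfrac34h(\tfrac13)\approx0.6887 . \]
The value computed in \cite[Ex.~15]{SW} is $0.585$. The best earlier rate known to us is $h(\frac13)-\frac12E_F(W_3^{BC})\approx0.643$, from \cite{SVW}.

For sufficiently unbalanced states, Corollary~\ref{cor:three} gives the exact capacity. The state $(\sqrt{17}\ket{100}+\sqrt{17}\ket{010}+\sqrt6\ket{001})/\sqrt{40}$ has $S(B)-S(C)\approx0.374$ and, by Wootters' formula \cite{Wootters}, $E_F(\psi^{BC})\approx0.360$. So its capacity is $h(0.15)\approx0.610$, where the computational-basis rate of \cite{VC} is $0.559$.
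\end{example}

\medskip
\begin{example}
The determinant state is $\ket{\alpha_3}=6^{-1/2}\sum_\pi\operatorname{sgn}(\pi)\ket{\pi_1\pi_2\pi_3}$, summed over the orderings $\pi$ of $\{0,1,2\}$. In \cite[Ex.~16]{SW} the rate $\log3-\frac12\approx1.085$ is obtained, and its optimality is left open. We show that it is not optimal, using part 4) of Lemma~\ref{lem:cost}.

On two copies, let each party measure the difference of its two symbols modulo $3$. This is a diagonal scheme. The three differences agree for $18$ of the $36$ terms, so with probability $\frac12$. A cyclic shift is an even permutation, so in that case the signs cancel. After relabelling, the state is $\ket\phi=6^{-1/2}\sum_\pi\ket{\pi_1\pi_2\pi_3}$. Hence
\[ 2\log6-\Delta(\alpha_3^{\ox2})\geq\tfrac12\bigl(\log6-\Delta(\phi)\bigr). \]
Now use the local basis $\ket0$, $\ket a=(\ket1+\ket2)/\sqrt2$, $\ket b=\mathrm i(\ket1-\ket2)/\sqrt2$. Since $\ket{aa}+\ket{bb}=\ket{12}+\ket{21}$,
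\[ \ket\phi=\frac1{\sqrt6}\sum_{v\in\{a,b\}}\bigl(\ket{0vv}+\ket{v0v}+\ket{vv0}\bigr), \]
and the outcome entropy is again $\log6$. Party 1 applies the diagonal instrument with Kraus operators $\frac1{\sqrt2}\proj0+\proj v$, $v\in\{a,b\}$. Party 2 then tests whether its system lies in the span of $\ket0$ and $\ket v$. The test succeeds with probability $\frac56$ and leaves $(\ket{0vv}+\sqrt2\ket{v0v}+\sqrt2\ket{vv0})/\sqrt5$. This is a W-type state with weights $\frac15,\frac25,\frac25$. By Lemma~\ref{lem:W}, its value of $\sigma$ is at least
\[ \sigma_0=H(\tfrac15,\tfrac25,\tfrac25)-\tfrac12h(\tfrac15)-h(\tfrac25)=\tfrac25+\tfrac35\log3-\tfrac12\log5>0.19 . \]
So $\log6-\Delta(\phi)\geq\frac56\sigma_0$ and $\Delta^\infty(\alpha_3)\leq\log6-\frac5{24}\sigma_0$. Theorem~\ref{thm:sym} gives
\[ \CG(\alpha_3)\geq\log3-\tfrac12+\tfrac5{48}\sigma_0>1.104 . \]
\end{example}

\medskip
\begin{example}
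We show that applying (\ref{eq:SW}) to tensor powers does not give the capacity. The state is a pure variant of the mixed state in \cite[Sec.~II-B]{SW2}. By \cite{ALPZ}, for every $k\geq2$ there is a constant $c_k$ with the following property. For all large $d$ there are unitaries $U_1,\ldots,U_k$ on $\mathbb C^d$ such that, for every state, the outcome entropies in the $k$ bases $(U_\alpha\ket z)_z$ have average at least $(1-\frac1k)\log d-c_k$. Let
\[ \ket\lambda=\frac1{\sqrt{dk^3}}\sum_{z\in[d]}\ \sum_{\alpha,\beta,\gamma\in[k]}\bigl(U_\alpha\ket z\ket{\beta\gamma}\bigr)^A\bigl(U_\beta\ket z\ket{\gamma\alpha}\bigr)^B\bigl(U_\gamma\ket z\ket{\alpha\beta}\bigr)^C . \]
Measuring $\alpha,\beta,\gamma$ first and $z$ afterwards gives $\CG(\lambda)\geq G(\lambda)\geq\log d$.

Let $R$ be the right-hand side of (\ref{eq:SW}) for arbitrary pure instruments on $\psi=\lambda^{\ox n}$. In the state after the instruments, put
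\[ \tau=H(X_A)+H(X_B)+H(X_C)-H(X_AX_BX_C)\geq0,\qquad a=I(X_BX_C:A|X_A), \]
and define $b$ and $c$ cyclically. Adding the three constraints with $|L|=2$ gives $2R\leq\tau+a+b+c$. Let $\chi$ be the supremum of $I(X_B:A)$ over measurements on $B$ in the state $\psi$. By the chain rule, data processing and purity,
\[ \tau+a=I(X_B:X_AA)+I(X_C:X_AX_BA)\leq\chi+S(C)_\psi-S(C|X_C)\leq\chi+S(C)_\psi-c . \]
Since $\psi$ is cyclically symmetric, the two cyclic shifts of this inequality also hold. Adding the three gives $R\leq\frac34(\chi+S(C)_\psi)$.

To bound $\chi$, dephase the registers $\gamma^n$ held by $A$. This does not lower the entropy of $A$ and raises each conditional entropy by at most $n\log k$, so it lowers $I(X_B:A)$ by at most $n\log k$. The state of $AB$ is now the uniform mixture, over all labels, of the product vectors in the definition of $\lambda$. Hence, in the original state,
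\[ I(X_B:A)\leq4n\log k+I(X_B:Z^n|\alpha^n\beta^n\gamma^n). \]
Given $\alpha^n$ and $\gamma^n$, an outcome of $B$ corresponds to an effect $M$ on $(\mathbb C^d)^{\ox n}$. Conditional on this outcome, $\beta^n$ is uniform, and $Z^n$ is distributed as the result of measuring $M/\Tr M$ in the bases labelled by $\beta^n$. The chain rule and the uncertainty relation, applied to one factor at a time, bound the entropy of $Z^n$ given $\beta^n$ below by $n((1-\frac1k)\log d-c_k)$. So $\chi\leq n(\frac1k\log d+4\log k+c_k)$. Since $S(C)_\psi\leq n(\log d+2\log k)$, for every $n$
\[ \frac Rn\leq\frac34\Bigl[\Bigl(1+\frac1k\Bigr)\log d+6\log k+c_k\Bigr]. \]
For any $\varepsilon>0$, taking $k$ and then $d$ large makes the regularization of (\ref{eq:SW}) at most $\frac34+\varepsilon$ times the single-copy rate $G(\lambda)$.
\end{example}

\bigskip
We have not removed the regularization in Theorems~\ref{thm:capacity} and~\ref{thm:sym}, and the exact capacities of $W_m$ ($m\geq3$) and $\alpha_3$ remain open. For $W_m$ the single-copy information cost is known exactly, so the lower bound in (\ref{eq:W}) is the capacity if and only if $\Delta(W_m^{\ox n})=n\Delta(W_m)$ for all $n$. It would also be useful to know when $\DL^\infty$ agrees with its analogue for separable measurements, which underlies the converse in \cite{SE}.

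\appendix

\section*{Coding lemmas and the information cost of W-type states}

We first state the two published results used in Section~\ref{sec:CR}.

\medskip
\begin{lemma}[{Salek and Winter \cite[Lemma~19]{SW}}]\label{lem:decoder}
Let $\rho^{X_1\ldots X_kB}$ be a state with classical $X_1,\ldots,X_k$, and let $\delta>0$. Hash each $X_i^n$ at rate $R_i$ by an independent $2$-universal random function, for example a uniformly random one. Suppose $\sum_{i\in L}R_i\geq S(X_L|X_{[k]\setminus L}B)+\delta$ for all nonempty $L\subseteq[k]$. Then there are POVMs on $B^n$, depending on the functions and their values, that recover $X_{[k]}^n$ with expected error probability tending to zero as $n\to\infty$.
\end{lemma}

\medskip
\begin{lemma}[{Csisz\'ar and Narayan \cite{CN}; Chan and Zheng \cite{CZ}}]\label{lem:CN}
For finite random variables $Z_1,\ldots,Z_m$, let $R_{\mathrm{CO}}$ be the minimum of $\sum_iQ_i$ subject to $\sum_{i\in L}Q_i\geq H(Z_L|Z_{[m]\setminus L})$ for all $L\subsetneq[m]$. Then
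\[ H(Z_{[m]})-R_{\mathrm{CO}}=\min_{\cP}\frac{\sum_{J\in\cP}H(Z_J)-H(Z_{[m]})}{|\cP|-1}. \]
\end{lemma}

\medskip
The relay step is the usual random linear code for cooperative data exchange, cf.~\cite{CW}. We include the proof because we need it to work without error on all inputs.

\medskip
\begin{lemma}\label{lem:relay}
Let finitely many strings $z_a\in\mathbb F_2^{\ell_a}$ be given, with $z_a$ known to the parties in a nonempty set $e_a\subseteq[m]$. Suppose the integers $q_i$ satisfy
\[ \sum_{i\in L}q_i\geq m+\sum_{a:\,e_a\subseteq L}\ell_a\qquad\text{for all }\emptyset\neq L\subsetneq[m]. \]
Then each party $i$ can broadcast a fixed $q_i$-bit function of its strings so that, for all values of the strings, every party recovers all of them.
\end{lemma}

\begin{IEEEproof}
Let each party use an independent uniformly random linear map. For $z=(z_a)\neq0$, let $L(z)$ be the union of the $e_a$ with $z_a\neq0$. All messages vanish on $z$ with probability $2^{-\sum_{i\in L(z)}q_i}$. At most $2^{\sum_{a:e_a\subseteq L}\ell_a}$ vectors have $L(z)=L$. So the probability that all messages vanish on some $z\neq0$ with $L(z)\neq[m]$ is at most $(2^m-2)2^{-m}<1$. Fix maps for which this does not happen. If party $j$ could not distinguish two different inputs, their difference would be such a $z$, with $j\notin L(z)$.
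\end{IEEEproof}

\medskip
Finally, consider the W-type states
\[ \ket{w_x}=\sqrt{x_0}\,\ket{0\cdots0}+\sum_{j=1}^m\sqrt{x_j}\,\ket{0\cdots010\cdots0}, \]
where the $1$ is in position $j$ and $(x_0,\ldots,x_m)$ is a probability vector. Below, the indices $i,j,l$ range over $[m]$. The marginal of party $j$ has determinant $\xi_j=x_j\sum_{i\neq j}x_i$. Its entropy is $f(\xi_j)$, where
\[ f(\xi)=\int_0^\infty\log\Bigl(1+\frac{\xi}{z^2+z}\Bigr)\mathrm dz\qquad(\xi\geq0). \]
Indeed, for $\xi=\lambda(1-\lambda)$ we have $z^2+z+\xi=(z+\lambda)(z+1-\lambda)$, and integration gives $h(\lambda)$. The function $f$ is continuous and concave on $[0,\infty)$ and smooth on $(0,\infty)$. The upper bound below uses the deterministic weight-lowering operations of \cite{KT} in many small steps; repeated weak measurements on W states go back to \cite{FL}.

\medskip
\begin{lemma}\label{lem:W}
For every W-type state,
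\[ \Phi(x):=\frac1{m-1}\sum_{i<j}f\bigl((m-1)x_ix_j\bigr)\ \leq\ \Delta(w_x)\ \leq\ \frac12\sum_jf(\xi_j). \]
The bounds coincide if $x_1=\cdots=x_m$. In particular, $\Delta(W_m)=\frac m2h(1/m)$.
\end{lemma}

\begin{IEEEproof}
\emph{Upper bound.} For $0\leq\eta\leq1$, let party $i$ apply the instrument with Kraus operators
\[ E_\pm=\frac1{\sqrt2}\begin{pmatrix}1&\pm\mathrm i\sqrt{1-\eta}\\0&\sqrt\eta\end{pmatrix}. \]
For either outcome, and up to local phase gates, this replaces $x_i$ by $\eta x_i$, adds the difference to $x_0$, and leaves the other weights unchanged.

Parties of weight zero can be ignored. We may assume that at least two remain, since otherwise the state is a product. Fix $0<2\varepsilon<\theta<\frac12$. As long as some $x_i$ exceeds $\theta$, let a party $i$ of largest weight lower its weight by $\varepsilon$. There are at most $1/\varepsilon$ steps, and the $\xi_j$ stay in a compact subset of $(0,\infty)$ that does not depend on $\varepsilon$. In one step the entropies of party $i$ and of a party $j\neq i$ drop by
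\[ \varepsilon f'(\xi_i)\sum_{j\neq i}x_j+O(\varepsilon^2)\qquad\text{and}\qquad\varepsilon f'(\xi_j)\,x_j+O(\varepsilon^2), \]
respectively. Since $\xi_i-\xi_j=(x_i-x_j)\sum_{l\neq i,j}x_l\geq0$, we have $f'(\xi_i)\leq f'(\xi_j)$. So the cost of the step is at most half the drop in $\sum_jf(\xi_j)$, plus $O(\varepsilon^2)$. The final state has information cost at most $mh(\theta)$, by part 4) of Lemma~\ref{lem:cost}. Part 2) of that lemma now gives
\[ \Delta(w_x)\leq\frac12\sum_jf(\xi_j)+O(\varepsilon)+mh(\theta). \]
Let $\varepsilon\to0$ and then $\theta\to0$.

\emph{Lower bound.} Differentiating under the integral, and substituting $z=su$ in the first case and $z^2+z=\xi u$ in the third, gives
\begin{align*}
 (\ln2)\,sf'(s^2)&=\int_0^\infty\frac{\mathrm du}{u^2+u/s+1},\\
 (\ln2)\,\xi f'(\xi)&=\int_0^\infty\frac{\xi}{z^2+z+\xi}\,\mathrm dz,\\
 (\ln2)\,\xi^2f''(\xi)&=-\int_0^\infty\frac{\xi}{\sqrt{1+4u\xi}}\,\frac{\mathrm du}{(1+u)^2}.
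\end{align*}
The first integrand increases with $s$, and the other two are concave in $\xi$. Hence $f(s^2)$ is convex in $s\geq0$, $\xi f'(\xi)$ is concave, and $\xi^2f''(\xi)$ is convex.

Consider a pure instrument of party $i$, and assume $\sum_{l\neq i}x_l>0$; otherwise the state is a product and $\Phi$ is zero. Put
\[ \mu_j=\frac{(m-1)x_j}{\sum_{l\neq i}x_l}\quad(j\neq i),\qquad g(\xi)=\frac1{m-1}\sum_{j\neq i}f(\mu_j\xi)-f(\xi). \]
The $\mu_j$ have average $1$. Jensen's inequality for $\xi f'(\xi)$ and $\xi^2f''(\xi)$, both extended by zero at $\xi=0$, gives $\xi g'(\xi)\leq0$ and $\xi^2g''(\xi)\geq0$. So $g$ is nonincreasing and convex. Also,
\begin{equation}\label{eq:split}
 \Phi(x)-f(\xi_i)=g(\xi_i)+\frac1{m-1}\sum_{j<l,\ j,l\neq i}f\bigl((m-1)x_jx_l\bigr).
\end{equation}
Up to an isometry on the output, each Kraus operator $E$ is an upper triangular $2\times2$ matrix. So an outcome of probability $p_E>0$ leaves, up to local isometries, a W-type state with $x_j'=sx_j$ for all $j\neq i$, where $s=\|E\ket0\|^2/p_E$. Outcomes with $p_E=0$ have $E\ket0=0$, so $\EE s=1$. Equation (\ref{eq:split}) holds for the new state with the same $g$; when $s=0$, both sides vanish. Furthermore $\EE\,\xi_i'\leq\xi_i$, because $\xi_i=\frac12(1-\Tr\rho^2)$ is a concave function of the joint state $\rho$ of the other parties, whose average is unchanged.

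By Jensen's inequality, no term on the right of (\ref{eq:split}) decreases on average. Thus
\[ \Phi(x)-\EE\,\Phi(x')\leq f(\xi_i)-\EE f(\xi'_i), \]
and the right side is the cost of the round. Since $\Phi$ vanishes on product states, summing over the rounds of a complete scheme gives $\Phi(x)\leq\Delta(w_x)$.
\end{IEEEproof}

\end{document}
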